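# One-shot Conditional Sampling in High Dimension: When Are Far Neighbors Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a nearest-neighbor loss train a conditional sampler when no two observations are near each other? We answer this question for CGMMD, the sampler of Chatterjee, Choudhury and Hore, by letting the covariate dimension $d$ grow with the sample size $n$. We consider well-specified classes of Lipschitz generators. For covariates uniform on a sphere and $d\le n\le e^{\sqrt d}$, the worst-case error with a fixed number of neighbors has order $\log d/\log n$. Polynomially many samples therefore suffice, although neighbors are almost orthogonal. Gaussian covariates behave very differently. For these, and for every well-conditioned log-concave law, CGMMD with $k$ neighbors is uniformly consistent if and only if $\sqrt d\,(k/n)^{2/d}\to0$, which requires more than $d^{d/4}$ samples. Below this threshold it can choose the wrong one of two generators with probability tending to one. Finally, for standard Gaussian covariates, appending independent noise coordinates and using cosine neighbors restores the spherical rate.

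## 1. Introduction

A conditional generator is a function $g$ such that $g(\eta,x)$, with $\eta$ a standard Gaussian vector, imitates the law of a response $Y$ given $X=x$. Training one is difficult because the data contain a single response at each covariate value. Nearest-neighbor statistics address this by treating the response at a neighboring point as a second draw (Azadkia and Chatterjee, 2021; Deb et al., 2020). Chatterjee et al. (2024) use this device to estimate the expected conditional maximum mean discrepancy (ECMMD). Chatterjee et al. (2025) minimize that estimate over generators and call the result CGMMD.

### 1.1. CGMMD in Growing Dimension

The error bound of Chatterjee et al. (2025) treats $d$ as fixed and contains the term $n^{-1/(2d)}$, which tends to one whenever $n=e^{o(d)}$. Yet their experiments obtain useful samplers when $X$ is an image and each graph has only 200 vertices. The authors point to low intrinsic dimension as a way around the bound.

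There is another possibility. A statistic can be a good loss while being a poor estimate, because training only uses the location of its minimum. We therefore ask how many samples the *minimizer* needs when the intrinsic dimension is large. We know of no earlier analysis of this question. Appendix A discusses related work.

### 1.2. Main Contributions

- **Learning from Far Neighbors.** On the sphere, $d^{O(1/\epsilon)}$ samples give error $\epsilon$, and this order of exponent is necessary for CGMMD with fixed $k$ (Theorem 4.1). In this regime the loss does not even estimate the ECMMD consistently.

- **A Sharp Superexponential Threshold.** For well-conditioned log-concave covariates, the worst-case error is, up to $o(1)$, of order $\min\{1,d(k/n)^{4/d}\}$ (Theorem 4.2). This holds for every sequence with $d\to\infty$ and $n/k\to\infty$.

- **The Limiting Objective.** At and above the threshold, the loss compares each point with the point half a step along the score of the covariate law (Proposition 3.2). Below it, one Lipschitz function separates the points from their neighbors (Proposition 3.3).

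- **A Repair.** When the covariates are a known Lipschitz transform of a Gaussian vector, changing only the graph restores polynomial sample complexity (Corollary 4.3).

## 2. Technical Background

### 2.1. ECMMD and Its Nearest-Neighbor Estimate

Let $(X_i,Y_i)_{i\le n}$ be i.i.d. in $\mathbb R^d\times\mathbb R^p$ with $X_i\sim\mu$, and let $\eta_i\sim N(0,I_m)$ be independent noise. We use the default kernel of CGMMD, $\mathsf K(y,y')=\exp(-|y-y'|^2/2p)$. Its feature map $\phi$ takes values in the unit sphere of a Hilbert space $\mathcal K$ and is $p^{-1/2}$-Lipschitz. The squared ECMMD of a generator is
$$\mathcal L(g)=\mathbb E\|h_g(X)\|^2,\qquad h_g(x)=\mathbb E[\phi(Y)\mid X=x]-\mathbb E\,\phi(g(\eta,x)).$$

Write $i\to j$ if $X_j$ is one of the $k$ Euclidean nearest neighbors of $X_i$. The CGMMD sampler $\hat g$ minimizes, over a class $\mathcal G$,
$$\hat{\mathcal L}(g)=\frac1{nk}\sum_{i\to j}H_{ij}(g),\qquad H_{ij}(g)=\big\langle\phi(Y_i)-\phi(g(\eta_i,X_i)),\ \phi(Y_j)-\phi(g(\eta_j,X_j))\big\rangle .$$
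We assume that a measurable minimizer exists. Note that $\|h_g\|\le2$ and $|H_{ij}|\le4$.

Put $X=X_1$, and let $X^*$ be chosen uniformly among its $k$ neighbors. Conditioning on the covariates gives
$$\mathbb E\hat{\mathcal L}(g)=\mathcal Q(h_g),\qquad \mathcal Q(h):=\mathbb E\langle h(X),h(X^*)\rangle .$$

### 2.2. Regular Problems and Worst-Case Error

For a Lipschitz map $h$ into $\mathcal K$, write $\|\nabla h\|^2=\sum_i\|\partial_ih\|^2$. On a sphere we use tangential derivatives.

**Assumption 2.1** (Regular problem of complexity $\mathcal C\ge1$).

1. Some $\bar g\in\mathcal G$ is a true sampler, so that $h_{\bar g}=0$.
2. Every $h_g$ is Lipschitz, with $\|\nabla h_g\|\le1$ almost everywhere.
3. There are a set $\Omega$ with $\mathbb P((\eta,X)\notin\Omega)\le n^{-2}$ and a subclass $\mathcal G_0$ with $\log|\mathcal G_0|\le\mathcal C$ such that each $g\in\mathcal G$ is within $1/n$ of a member of $\mathcal G_0$, uniformly on $\Omega$.

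The second condition implies the Lipschitz assumption on $h_g$ made by Chatterjee et al. (2025). It holds, for any $p$, if all generators are $\frac12$-Lipschitz in $x$. Indeed, the differential of $x\mapsto\phi(g(\eta,x))$ then has rank at most $p$ and norm at most $1/(2\sqrt p)$.

Our object of study is
$$\mathfrak R_{n,k}(\mu)=\sup\ \mathbb E\,\mathcal L(\hat g),$$
where the supremum runs over all regular problems with covariate law $\mu$ and $\mathcal C\le\sqrt n$.

**Remark 2.2.** These problems are statistically easy in every dimension. In $H_{ij}$, replace the neighbor by the same observation $(X_i,Y_i)$ with a fresh noise draw. The resulting loss is an i.i.d. average with mean $\mathcal L(g)$ plus a constant. By Hoeffding's inequality its minimizer has expected error $O(\sqrt{\mathcal C/n})$. All dependence on $d$ below is thus due to the graph.

### 2.3. Covariate Laws

We scale the covariates so that each coordinate has variance of order one. The first law we study is $\sigma_d$, the uniform law on the sphere of radius $\sqrt d$ in $\mathbb R^d$. The others are as follows.

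**Assumption 2.3.** The law $\mu$ has density $e^{-V}$, where $V\in C^2$ and $aI\preceq\nabla^2V\preceq bI$. The constants $0<a\le b$ do not depend on $d$.

Let $N=e^{2\mathbb EV(X)/d}/(2\pi e)$ be the entropy power and $J=\mathbb E|\nabla V(X)|^2$ the Fisher information. Set
$$t=N\,(k/n)^{2/d},\qquad \tau=\tfrac12\,t\sqrt J .$$
We have $N\in[1/b,1/a]$ and $J\in[ad,bd]$ (Appendix E), so $\tau\asymp\sqrt d\,(k/n)^{2/d}$. For $N(0,I_d)$, $\tau=\frac12\sqrt d\,(k/n)^{2/d}$.

Constants $c,C>0$ may change from line to line. They are universal on the sphere, and depend only on $a,b$ under Assumption 2.3.

## 3. The CGMMD Objective in High Dimension

We first describe the mean objective $\mathcal Q$, with proofs in Appendix C. On the sphere, let $h_\ell$ be the component of $h$ in the spherical harmonics of degree $\ell$, and let $\|\cdot\|_2$ be the norm of $L^2(\sigma_d;\mathcal K)$.

**Proposition 3.1.** Let $\mu=\sigma_d$, $d\le n\le e^{\sqrt d}$ and $k\le\sqrt n$, with $d$ larger than a universal constant. Then $\mathcal Q(h)=\sum_{\ell\ge0}\lambda_\ell\|h_\ell\|_2^2$, where
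$$\lambda_\ell\ge\tfrac12d^{-\ell/2}-\tfrac1n\quad\text{for }\ell\le\tfrac{\log n}{70},\qquad\quad |\lambda_\ell|\le d^{-\ell/5}+\tfrac3n\quad\text{for all }\ell .$$
In particular, $\lambda_\ell\ge-4/n$ for every $\ell$.

Thus $\mathcal Q(h_g)\to0$ whenever $h_g$ has mean zero, however large $\mathcal L(g)$ is. The low-degree weights are nevertheless positive and only polynomially small. This is enough for training.

**Proposition 3.2.** Adopt Assumption 2.3, and let $d\to\infty$ with $\tau=O(1)$. Define $T(x)=x-\frac t2\nabla V(x)$. Uniformly over Lipschitz $h$ with $\|h\|\le2$ and $\|\nabla h\|\le1$,
$$\mathcal Q(h)=\mathbb E\langle h(X),h(T(X))\rangle+o(1).$$

The root mean square length of the step $T(X)-X$ is $\tau$. When $\tau\asymp1$, the neighbor itself is at distance of order $d^{1/4}$. Almost all of that displacement is invisible to the loss.

**Proposition 3.3.** Adopt Assumption 2.3, and let $d$, $n/k$ and $\tau$ tend to infinity. There are deterministic 1-Lipschitz functions $S:\mathbb R^d\to\mathbb R$ such that
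$$S(X)\to+\infty\quad\text{and}\quad S(X^*)\to-\infty\qquad\text{in probability.}$$

For the standard Gaussian, $S(x)$ is $|x|$ minus a constant. Almost all edges then run from the typical shell to a rare inner region. A generator that errs in opposite directions on these two regions makes the loss negative.

## 4. Analysis and Convergence Guarantees

We now state the guarantees for the empirical minimizer. Their proofs are in Appendix B.

### 4.1. Non-Asymptotic Error Bounds on the Sphere

**Theorem 4.1.** Adopt the conditions of Proposition 3.1.

(a) For every regular problem and every integer $1\le q\le(\log n)/70$,
$$\mathbb E\mathcal L(\hat g)\le\frac2q+C\,d^{(q-1)/2}\,\log n\,\sqrt{\frac{\mathcal C}{n}} .$$
Consequently $\mathfrak R_{n,k}(\sigma_d)\le C\log d/\log n$.

(b) For each fixed $k$ and all sufficiently large $d$, $\ \mathfrak R_{n,k}(\sigma_d)\ge c\,k^{-3}\log d/\log n$.

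Throughout this range, $|X-X^*|=(1+o_P(1))\sqrt{2d}$. To first order, a nearest neighbor is as far away as an independent point.

### 4.2. A Sharp Threshold for Log-Concave Covariates

**Theorem 4.2.** Adopt Assumption 2.3, and let $d\to\infty$ and $n/k\to\infty$.

(a) If $\tau=O(1)$, then $\mathfrak R_{n,k}(\mu)\le\tau^2+o(1)$.

(b) If $\tau\to\tau_0\in(0,\infty]$, there are regular problems with $\mathcal G=\{\bar g,g\}$ such that $\mathbb P(\hat g=g)\to1$ and, for large $d$,
$$\mathcal L(g)\ge c\min(1,\tau_0^2),\qquad \mathcal Q(h_g)\le-c\min(1,\tau_0^2).$$
In these problems $Y$ is uniform on a fixed interval and independent of $X$.

Hence $\mathfrak R_{n,k}(\mu)\to0$ if and only if $\sqrt d\,(k/n)^{2/d}\to0$.

Equivalently, uniform consistency requires $n/k=d^{d/4}e^{\omega(d)}$. A standard Gaussian vector is within distance $O_P(1)$ of the sphere of radius $\sqrt d$. That small radial fluctuation changes the sample complexity from polynomial to superexponential.

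**Remark 4.2.1** (Mini-batches). The training algorithm of Chatterjee et al. (2025) builds a graph inside each batch. Its mean objective is $\mathcal Q$ with $n$ replaced by the batch size. Every generator $g'$ satisfies $\mathcal Q(h_{g'})\ge-2\sqrt{\mathcal L(g')}$. So, in the regime of (b), every minimizer of this objective over any class containing $g$ has error bounded away from zero. More data at the same batch size do not remove this bias.

### 4.3. Restoring Polynomial Sample Complexity

Suppose $X=\Psi(G)$, where $G\sim N(0,I_d)$ and $\Psi$ is a known $\Lambda$-Lipschitz bijection. Change the graph as follows.

1. Append $d^2-d$ independent standard normal coordinates to each $\Psi^{-1}(X_i)$.
2. Join each padded vector to the $k$ others with the largest cosine similarity.

The generator still receives $X_i$, and the summands $H_{ij}$ are unchanged.

**Corollary 4.3.** Let $d$ be large, $d^2\le n\le e^d$ and $k\le\sqrt n$. With this graph, every regular problem with $\mathcal C\le\sqrt n$ satisfies
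$$\mathbb E\mathcal L(\hat g)\le C(1+\Lambda^2)\frac{\log d}{\log n}.$$

For standard Gaussian covariates $\Psi$ is the identity. Under Assumption 2.3, the optimal transport map from $N(0,I_d)$ to $\mu$ is such a bijection, with $\Lambda=a^{-1/2}$ (Caffarelli, 2000). Padding is needed because normalization alone would discard $|G|$, on which the response may depend.

## 5. Conclusion

CGMMD does not need its neighbors to be close. On the sphere, a faint correlation between neighbors identifies the sampler from polynomially many observations. Under a well-conditioned log-concave law, the drift of neighbors toward high density defeats the loss until $n/k$ passes $d^{d/4}$.

Our results concern exact minimizers in well-specified classes. The lower bounds are worst-case statements about two-element classes, and do not say that gradient descent on a given network finds the bad generator. The constants are not optimized. It remains open whether the repair can use an estimate of $\Psi$.

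# Supplementary Materials

## A. Selected Background and Influences

**Conditional MMD training.** The guarantees of Chatterjee et al. (2024, 2025) rest on convergence of $\hat{\mathcal L}$ to $\mathcal L$, which fails in the range of Theorem 4.1. Chai et al. (2026) and Martino et al. (2026) prove oracle inequalities for losses with several noise draws per observation, of the kind in Remark 2.2. The latter paper describes CGMMD as inheriting the curse of dimensionality of nearest neighbors. Our theorems show that this depends on the covariate law, and determine the sample complexity in both cases considered.

**Hubs.** The concentration of edges on a few central points is well known (Newman et al., 1983; Radovanović et al., 2010). Salvy et al. (2026) discuss its link to density gradients and its absence on the sphere. The closest result to Proposition 3.3 that we know is due to Chen (2026). For isotropic Gaussian data with $d/\log n$ converging to a positive constant, Chen finds the limit of $|X^*|^2/d$ and shows that it is below one. Our analysis of the loss needs general potentials and all sample sizes up to the threshold.

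**Learning Lipschitz functions.** Bizeul and Klartag (2025) obtain the rate $\log d/\log n$ for regression with Gaussian covariates, using polynomial estimators. Ghorbani et al. (2021) use harmonic expansions to show that kernel methods learn one degree per power of $d$. Theorem 4.1 uses the same split into low and high degrees. Here the weights come from a random graph, and their positivity has to be proved.

**Borrowed techniques.** Describing a nearest point by an exponential tilt is standard in lossy source coding (Zamir and Rose, 2001; Dembo and Kontoyiannis, 2002). The drift of local averages along the score goes back to Fukunaga and Hostetler (1975). That half a score step compensates for small Gaussian noise also underlies half-denoising (Hyvärinen, 2024).

## B. Proofs of Theorem 4.1, Theorem 4.2 and Corollary 4.3

Since $\hat{\mathcal L}(\hat g)\le\hat{\mathcal L}(\bar g)$ and $\mathcal Q(h_{\bar g})=0$,
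$$\mathcal Q(h_{\hat g})\le2\mathcal E,\qquad \mathcal E:=\sup_{g\in\mathcal G}|\hat{\mathcal L}(g)-\mathcal Q(h_g)| .\tag{B.1}$$
Lemmas D.2 and D.3 give
$$\mathbb E\mathcal E\le C\log n\sqrt{\mathcal C/n}\ \text{ on the sphere},\qquad \mathbb E\mathcal E\le C\,5^d\sqrt{\mathcal C/n}\ \text{ if $\mu$ has a density}.\tag{B.2}$$

### B.1. Proof of Theorem 4.1(a)

We may assume $d^{(q-1)/2}\le\sqrt n$, since otherwise the bound follows from $\mathcal L\le4$. Proposition 3.1 then gives $\lambda_\ell\ge\frac14d^{-(q-1)/2}$ for $\ell<q$, and $\lambda_\ell\ge-4/n$ for all $\ell$.

Let $\|h\|\le2$ and $\|\nabla h\|\le\Lambda$. On degree $\ell$, the negative Laplacian of our sphere has eigenvalue $\ell(\ell+d-2)/d\ge\ell/2$. Hence $\sum_{\ell\ge q}\|h_\ell\|_2^2\le2\Lambda^2/q$, and
$$\|h\|_2^2\le\frac{2\Lambda^2}q+4d^{(q-1)/2}\Big(\mathcal Q(h)+\frac{16}n\Big).\tag{B.3}$$
Apply this to $h_{\hat g}$ with $\Lambda=1$, and use (B.1) and (B.2).

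For the last claim take $q=\lceil\log n/(4\log d)\rceil$. The bound becomes at most $8\log d/\log n+Cn^{-1/8}\log n$. ∎

### B.2. Proof of Theorem 4.1(b)

Let $q=\lceil5\log n/\log d\rceil$, so that $4q<d$.

**A Lipschitz function with no low harmonics.** Group the first $4q$ coordinates into quaternions $z_1,\dots,z_q$. Define
$$\omega=\operatorname{Re}\Big(\frac{z_1}{|z_1|}\cdots\frac{z_q}{|z_q|}\Big),\qquad \Sigma=\sum_j|z_j|^{-2},\qquad \psi=\omega\,(1+\Sigma)^{-1/2},$$
with $\psi=0$ when some $z_j=0$. Then $\psi$ is continuous and $|\psi|\le1$.

As a function of $z_j/|z_j|$, $\omega$ is a linear functional of norm one. Therefore $|\nabla\omega|^2=(1-\omega^2)\Sigma$. Also
$$|\nabla(1+\Sigma)^{-1/2}|^2=(1+\Sigma)^{-3}\sum_j|z_j|^{-6}\le1 .$$
The two gradients are orthogonal, so $|\nabla\psi|^2\le(1-\omega^2)+\omega^2=1$.

The function $\psi$ is odd in each block, and a monomial of degree below $q$ omits some block. Hence $\psi_\ell=0$ for $\ell<q$.

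Given the norms $|z_j|$, the directions are independent and uniform, so $\omega^2$ has conditional mean $1/4$. Since $|z_j|^2/d\sim\mathrm{Beta}(2,(d-4)/2)$, we have $\mathbb E|z_j|^{-2}=(d-2)/(2d)$. Jensen's inequality gives $\mathbb E\psi^2\ge1/(4+2q)$.

**The problem.** Let $Y$ be a uniform sign independent of $X$. With $m=2$ and $\Phi$ the normal distribution function, take $\mathcal G=\{\bar g,g\}$, where
$$\bar g(\eta,x)=\operatorname{sign}(\eta^{(1)}),\qquad g(\eta,x)=\operatorname{sign}\big(\psi(x)+1-2\Phi(\eta^{(2)})\big).$$
Put $\mathbf e=(\phi(1)-\phi(-1))/2$, so that $0.4\le\|\mathbf e\|^2\le1$. Then $h_g=-\psi\,\mathbf e$. The problem is regular, and $\mathcal L(g)\ge c/q$.

**The wrong generator wins with positive probability.** Write $Z_i=g(\eta_i,X_i)$ and $\bar Z_i=\bar g(\eta_i,X_i)$, and let
$$F=\frac{nk}{\|\mathbf e\|^2}\big(\hat{\mathcal L}(g)-\hat{\mathcal L}(\bar g)\big)=\sum_{i\to j}\big[(Y_i-Z_i)(Y_j-Z_j)-(Y_i-\bar Z_i)(Y_j-\bar Z_j)\big].$$
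We need three moment bounds.

- By Proposition 3.1, $|\mathbb EF|\le nk\sup_{\ell\ge q}|\lambda_\ell|\le4k$.
- Given all $(X_i,Z_i)$, $F$ is a multilinear polynomial in the independent signs $Y_i,\bar Z_i$. The coefficient of $Y_i\bar Z_j$ is $\mathbf 1\{i\to j\}+\mathbf 1\{j\to i\}$. Parseval's identity gives $\mathbb EF^2\ge nk$.
- By Lemmas D.1 and D.3, resampling one observation changes $F$ by at most $Ck$ in $L^4$. The Doob martingale differences of $F$ are conditional expectations of these changes. Burkholder's inequality gives $\|F\|_{L^4}\le Ck\sqrt n$.

By Hölder's inequality, $\mathbb E|F|\ge\|F\|_{L^2}^3/\|F\|_{L^4}^2\ge c\sqrt{n/k}$. For large $n$, the negative part satisfies $\mathbb EF_-=(\mathbb E|F|-\mathbb EF)/2\ge c\sqrt{n/k}$. Therefore
$$\mathbb P(\hat g=g)\ge\mathbb P(F<0)\ge(\mathbb EF_-)^2/\mathbb EF^2\ge ck^{-3}.$$
Since $q\le6\log n/\log d$, the result follows. ∎

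### B.3. Proof of Theorem 4.2

If $\tau=O(1)$, then $\log n\ge\frac d4\log d-O(d)$. Thus $5^dn^{-1/4}\to0$, and (B.2) gives $\mathbb E\mathcal E\to0$ uniformly over the problems considered.

**Part (a).** We have $\mathbb E\|h_g(X)-h_g(T(X))\|^2\le\tau^2$. Proposition 3.2 and Cauchy–Schwarz give, uniformly in $g$,
$$\mathcal Q(h_g)\ge\mathcal L(g)-\tau\sqrt{\mathcal L(g)}-o(1)\ge\tfrac12\big(\mathcal L(g)-\tau^2\big)-o(1).$$
Now apply (B.1).

**Part (b).** Let $p=m=1$ and $\varepsilon=1/24$. Take
$$\bar g(\eta,x)=\varepsilon(2\Phi(\eta)-1),\qquad g(\eta,x)=\bar g(\eta,x)+\psi(x),$$
where $\psi$ is 1-Lipschitz and $|\psi|\le5\varepsilon$. With $Y$ uniform on $[-\varepsilon,\varepsilon]$ and independent of $X$, this is a regular problem. All outputs lie in $[-\frac14,\frac14]$.

On this interval, $\partial_u\partial_v\mathsf K(u,v)=(1-(u-v)^2)e^{-(u-v)^2/2}\in[\frac12,1]$. Integrating twice gives
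$$\langle\phi(z)-\phi(y),\phi(z')-\phi(y')\rangle=\vartheta\,(z-y)(z'-y')\quad\text{for some }\vartheta\in[\tfrac12,1].\tag{B.4}$$
Take $z=y+\psi(x)$ and $z'=y'+\psi(x')$, and average over $y,y'$. This gives
$$\langle h_g(x),h_g(x')\rangle=\vartheta\,\psi(x)\psi(x')\quad\text{for some }\vartheta\in[\tfrac12,1].\tag{B.5}$$

*The case $\tau_0=\infty$.* Let $\psi$ be the function $S$ of Proposition 3.3, truncated to $[-5\varepsilon,5\varepsilon]$. By (B.5), $\mathcal L(g)\ge12\varepsilon^2$ and $\mathcal Q(h_g)\le-12\varepsilon^2$ for large $d$.

By Markov's inequality, all but a fraction $o_P(1)$ of the edges $i\to j$ have $\psi(X_i)=5\varepsilon$ and $\psi(X_j)=-5\varepsilon$. On such an edge, $g(\eta_i,X_i)-Y_i\ge3\varepsilon$ and $g(\eta_j,X_j)-Y_j\le-3\varepsilon$. So (B.4) gives $H_{ij}(g)\le-\frac92\varepsilon^2$, whereas $H_{ij}(\bar g)\ge-4\varepsilon^2$. Hence $\hat{\mathcal L}(g)-\hat{\mathcal L}(\bar g)\le-\varepsilon^2/2+o_P(1)$.

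*The case $\tau_0<\infty$.* Let $S=\sqrt{2(V-\min V)/b}$. The Hessian bounds give $abS^2\le|\nabla V|^2\le b^2S^2$. Thus $S$ is 1-Lipschitz, and $\bar s:=(\mathbb ES(X)^2)^{1/2}\asymp\sqrt d$. By (E.1),
$$S(X)=\bar s+O_P(1),\qquad|\nabla V(X)|=\sqrt J+O_P(1).$$
In particular $|T(X)-X|=O_P(1)$. Taylor's formula gives $V(X)-V(T(X))=\frac t2|\nabla V(X)|^2(1+O(t))$. Therefore
$$S(X)-S(T(X))=\frac2b\cdot\frac{V(X)-V(T(X))}{S(X)+S(T(X))}=\delta+o_P(1),\qquad \delta:=\frac{\tau\sqrt J}{b\bar s}\in\big[\tau\sqrt{a/b},\ \tau\big].$$

Set $A=\min(5\varepsilon,\delta/\pi)$. Choose $\psi$ to be $A\sin(\pi S/\delta)$ or $A\cos(\pi S/\delta)$, whichever has $\mathbb E\psi(X)^2\ge A^2/2$. Then $\psi(T(X))=-\psi(X)+o_P(1)$. By (B.5) and Proposition 3.2,
$$\mathcal L(g)\ge A^2/4,\qquad\mathcal Q(h_g)\le-A^2/4+o(1).$$
Since $\mathbb E\mathcal E\to0$, we get $\mathbb P(\hat g=g)\to1$.

The final equivalence follows from (a), and from (b) applied along a subsequence. ∎

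### B.4. Proof of Corollary 4.3

Write the padded Gaussian vector as $\theta\tilde X$, where $\tilde X\sim\sigma_{d^2}$ and $\theta>0$ is independent of $\tilde X$. Then $\mathbb E\theta\le1$ and $\operatorname{Var}\theta\le d^{-2}$. The new graph is the nearest-neighbor graph of the $\tilde X_i$.

Let $\Pi$ be the projection onto the first $d$ coordinates, and put
$$\tilde h_g(\tilde x)=\mathbb E\,h_g(\Psi(\theta\Pi\tilde x))=\mathbb E[h_g(X)\mid\tilde X=\tilde x].$$
Then $\|\nabla\tilde h_g\|\le\Lambda$, and the mean loss is $\mathcal Q(\tilde h_g)$, computed on the larger sphere. Moreover,
$$\mathcal L(g)-\|\tilde h_g\|_2^2=\mathbb E\|h_g(X)-\tilde h_g(\tilde X)\|^2\le\Lambda^2\operatorname{Var}(\theta)\,\mathbb E|\Pi\tilde X|^2\le\Lambda^2/d .$$
Appendix D applies unchanged when each observation includes its padding. Use (B.1)–(B.3) in dimension $d^2$, with $q=\lceil\log n/(8\log d)\rceil$, and note that $1/d\le1/\log n$. ∎

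## C. Proofs of the Propositions in Section 3

### C.1. Proof of Proposition 3.1

Let $\Gamma=\langle X,X^*\rangle/d$. The law of $(X,X^*)$ is rotation invariant, so (E.5) gives the expansion with $\lambda_\ell=\mathbb EP_\ell(\Gamma)$.

Put $t_0=\frac14\sqrt{\log n/d}$ and $t_1=2\sqrt{\log n/d}$. A coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $s\ge0$ with probability at most $e^{-ds^2/2}$. A union bound gives $\mathbb P(\Gamma>t_1)\le1/n$.

For a standard Gaussian vector $G$ and large $d$,
$$\mathbb P\big(G_1/|G|\ge t_0\big)\ge\mathbb P\big(G_1\ge2t_0\sqrt d\big)\,\mathbb P\Big(\sum_{i\ge2}G_i^2\le2d\Big)\ge n^{-1/4}.$$
Since $k\le\sqrt n$, Chernoff's bound gives $\mathbb P(\Gamma<t_0)\le\mathbb P(\mathrm{Bin}(n-1,n^{-1/4})<k)\le1/n$.

Fix $s\ge t_0$ and let $r_\ell=P_\ell(s)/P_{\ell-1}(s)$, so that $r_1=s$. If $r_\ell\ge s/2$ and $\ell\le(d-1)s^2/4$, the recurrence in (E.6) gives
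$$r_{\ell+1}\ge s-\frac{2\ell}{(d-1)s}\ge\frac s2 .$$
Thus $P_\ell(s)\ge(t_0/2)^\ell\ge d^{-\ell/2}$ for $\ell\le(\log n)/70$. As $|P_\ell|\le1$, the first bound follows.

For $|s|\le t_1$, use the integral formula in (E.6). The variable $U$ there satisfies $\mathbb P(|U|>t_1)\le1/n$, so
$$|P_\ell(s)|\le(2t_1^2)^{\ell/2}+1/n\le d^{-\ell/5}+1/n .$$
This proves the second bound. For large $d$, $d^{-\ell/5}\le1/n$ whenever $\ell>(\log n)/70$, which gives the last claim. ∎

### C.2. Proof of Proposition 3.2

Here $t=O(d^{-1/2})$, $r:=\sqrt{td}=O(d^{1/4})$ and $|\nabla V(X)|=O_P(\sqrt d)$.

**Step 1: the distance to the neighbor.** For $\zeta$ uniform in the unit ball, $1\le\mathbb Ee^{\langle y,\zeta\rangle}\le e^{|y|^2/2d}$. Let $v_d$ be the volume of that ball. Taylor's formula gives
$$\log\mu(B(x,\varrho))=\log(v_d\varrho^d)-V(x)+O\big(\varrho^2(1+|\nabla V(x)|^2/d)\big).$$
By Stirling's formula and the definition of $t$,
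$$\log(v_dr^d)=\mathbb EV(X)+\log(k/n)+O(\log d).$$
By (E.1), $V(X)=\mathbb EV(X)+O_P(\sqrt d)$. Hence
$$\log\Big[\frac nk\,\mu\big(B(X,r(1\pm d^{-1/3}))\big)\Big]=\pm(1+o_P(1))\,d^{2/3}.$$

Given $X$, the probability that $X^*$ lies in a set $E$ is at most $(n/k)\mu(E)$. So $X^*$ avoids the smaller ball with probability tending to one. By Chebyshev's inequality, the larger ball contains at least $k$ other sample points with probability tending to one. Thus $\rho:=|X^*-X|=r+o_P(1)$.

**Step 2: the direction.** Let $Z\sim N(0,I_d)$ be independent of the sample. Set $\xi=\sqrt tZ-t\nabla V(X)$ and $\rho'=|\xi|$. Expanding the square gives $\rho'^2=td(1+O_P(d^{-1/2}))$, so $\rho'=r+o_P(1)$.

Condition on $X=x$, $\rho$ and $\rho'$. Neighbors are selected using distances alone. Therefore the directions of $X^*-x$ and $\xi$ have densities on the unit sphere proportional to
$$e^{-V(x+\rho u)}\qquad\text{and}\qquad e^{-\rho'\langle\nabla V(x),u\rangle},$$
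respectively. With probability tending to one, $d-2-\rho'|\nabla V(x)|\ge d/2$. The second law then satisfies (E.2) with $\alpha=d/2$.

The logarithm of the ratio of these densities has gradient at most $b\rho^2+|\rho-\rho'||\nabla V(x)|$. Hence the $W_1$ distance between the conditional laws of $X^*$ and $X+\xi$ is at most
$$|\rho-\rho'|+\frac{2\rho}d\big(b\rho^2+|\rho-\rho'||\nabla V(X)|\big)=o_P(1).$$
The function $y\mapsto\langle h(x),h(y)\rangle$ is 2-Lipschitz and bounded by 4. It follows that, uniformly in $h$,
$$\mathcal Q(h)=\mathbb E\langle h(X),h(X+\xi)\rangle+o(1).$$

**Step 3: removing the noise.** Let $d\mathsf X_s=dB_s-\frac12\nabla V(\mathsf X_s)\,ds$ with $\mathsf X_0=X$, and realize $\sqrt tZ$ as $B_t$. Then
$$T(\mathsf X_t)-(X+\xi)=-\frac12\int_0^t\big(\nabla V(\mathsf X_s)-\nabla V(X)\big)ds-\frac t2\big(\nabla V(\mathsf X_t)-\nabla V(X)\big).$$
By (E.4) for the identity map, the $L^2$ norm of this vector is at most $tb\sqrt{td}=o(1)$.

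For large $d$, $T$ is a 1-Lipschitz diffeomorphism, so $\|\nabla(h\circ T)\|\le1$. Applying (E.4) again gives $\mathbb E\|h(T(\mathsf X_t))-h(T(X))\|^2\le t$. Hence $h(X+\xi)-h(T(X))\to0$ in $L^2$, uniformly in $h$. ∎

### C.3. Proof of Proposition 3.3

For $\gamma>0$ define
$$w(x)=-\log\int e^{-\gamma|x-y|^2/2}\mu(dy),\qquad\iota(x,y)=w(x)-\tfrac\gamma2|x-y|^2,\qquad \pi_x(dy)=e^{\iota(x,y)}\mu(dy).$$
Given $X=x$, draw $X'\sim\pi_x$, and write $\mathbb E_x$ for this conditional expectation. The potential of $\pi_x$ is $W_x(y)=V(y)+\frac\gamma2|y-x|^2$, whose Hessian lies between $(a+\gamma)I$ and $(b+\gamma)I$. Differentiating under the integral gives
$$\nabla_x\mathbb E_xf(X')=\gamma\operatorname{Cov}_x(f(X'),X').\tag{C.1}$$
Put
$$s=\frac\gamma{1+\gamma},\qquad v=s\sqrt d,\qquad\kappa=s(1-s)\sqrt d,\qquad \mathcal I=\mathbb E\,\iota(X,X').$$
We use two lemmas, proved below, whose constants do not depend on $\gamma$.

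**Lemma C.1.** $\operatorname{Var}\iota(X,X')\le Cv^2$, and $\ \frac d2\log\frac{a+\gamma}{eb}\le\mathcal I\le Cd\gamma^2$.

**Lemma C.2.** There is a 1-Lipschitz $S_0$ with $\Delta:=\mathbb ES_0(X)-\mathbb ES_0(X')\ge c\kappa-C$.

**Choice of the tilt.** Let $u=v\sqrt\kappa$. By dominated convergence, $\mathcal I$ is continuous in $\gamma$. By Lemma C.1, $\mathcal I+2u$ tends to $0$ as $\gamma\to0$ and to infinity as $\gamma\to\infty$. So we can choose $\gamma$ with
$$\mathcal I+2u=\log(n/k).$$

If $v$ stayed bounded along a subsequence, so would the left side. Hence $v\to\infty$. The lower bound on $\mathcal I$ gives $a+\gamma\le eb(n/k)^{2/d}$, so $(1-s)\sqrt d\ge c\tau\to\infty$. One of $s$ and $1-s$ is at least $\frac12$. Therefore $\kappa\to\infty$, and $\Delta\ge c\kappa$ eventually.

Set $S=S_0-\mathbb ES_0(X)+\Delta/4$. By (E.1), $S(X)=\Delta/4+O_P(1)\to\infty$.

**Passing from $X'$ to $X^*$.** Call $x$ good if
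$$\pi_x\big(|\iota(x,\cdot)-\mathcal I|\le u\big)\ge\tfrac12\qquad\text{and}\qquad\mathbb E_xS(X')\le-\Delta/2 .$$
By Chebyshev's and Markov's inequalities, the first condition fails at $X$ with probability at most $Cv^2/u^2=C/\kappa$. By (C.1) and (E.1), $x\mapsto\mathbb E_xS(X')$ is 1-Lipschitz, and its mean is $-3\Delta/4$. So $X$ is good with probability tending to one.

Fix a good $x$, and let $E=\{S\ge-\Delta/4\}$. Since $(1+\gamma)\kappa=v$, (E.1) gives
$$\pi_x(E)\le e^{-(a+\gamma)\Delta^2/32}\le e^{-c\kappa v}.$$
The set $B_x=\{y:\iota(x,y)\ge\mathcal I-u\}$ is a ball centered at $x$. Changing measure,
$$\mu(B_x)\ge\tfrac12e^{-\mathcal I-u}=\frac{k}{2n}e^{u},\qquad\mu(B_x\cap E)\le e^{-\mathcal I+u}\pi_x(E)\le\frac kn\,e^{3u-c\kappa v}.$$
By the first bound, $B_x$ contains all $k$ neighbors of $x$ with probability $1-o(1)$, uniformly over good $x$. By the second,
$$\mathbb P(X^*\in B_x\cap E\mid X=x)\le e^{3v\sqrt\kappa-c\kappa v}\to0 .$$
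Thus $S(X^*)<-\Delta/4$ with probability tending to one. ∎

#### C.3.1. Proof of Lemma C.1

Let $\mathsf m(x)=\mathbb E_xX'$. Direct differentiation and (E.3) give
$$\nabla w(x)=\gamma(x-\mathsf m(x))=\mathbb E_x\nabla V(X'),\qquad\nabla\mathsf m(x)=\gamma\operatorname{Cov}_x(X').$$
Consequently
$$\alpha I\preceq\nabla^2w\preceq\alpha'I,\qquad\alpha=\frac{a\gamma}{a+\gamma}\asymp s,\quad\alpha'=\frac{b\gamma}{b+\gamma}\asymp s.\tag{C.2}$$

The mode $x_0$ of $\mu$ is also the mode of $\pi_{x_0}$. The two formulas for $\nabla w$ and (E.3) yield $|\nabla w(x_0)|\le\min(\gamma,b)\sqrt{d/a}\le Cv$. With (C.2) and $\mathbb E|X-x_0|^2\le d/a$, this gives
$$\mathbb E|\nabla w(X)|^2\le Cv^2,\qquad\mathbb E|X-X'|^2\le\frac d{a+\gamma}+\frac{Cv^2}{\gamma^2}\le Cd(1-s).\tag{C.3}$$

By (E.1) for $\pi_x$,
$$\mathbb E\operatorname{Var}_X\iota\le\frac{\gamma^2}{a+\gamma}\mathbb E|X-X'|^2\le Cv^2 .$$
It remains to bound the variance of $\bar\iota(x)=\mathbb E_x\iota(x,X')$. The vector $\nabla_x\iota(x,X')=\gamma(X'-\mathsf m(x))$ has conditional mean zero. Also $\gamma(y-x)=\nabla W_x(y)-\nabla V(y)$. So (C.1) and (E.3) give
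$$\nabla\bar\iota(x)=\operatorname{Cov}_x(\iota,\gamma X')=\nabla w(x)-\operatorname{Cov}_x(\iota,\nabla V(X')).$$
Each one-dimensional projection of $\nabla V(X')$ has conditional variance at most $b^2/a$. The last term therefore has squared norm at most $(b^2/a)\operatorname{Var}_x\iota$. Thus $\mathbb E|\nabla\bar\iota(X)|^2\le Cv^2$, and (E.1) for $\mu$ proves the variance bound.

Finally, $\bar\iota(x)=\mathrm{KL}(\pi_x\|\mu)$. The upper bound on $\mathcal I$ follows from (E.2) and (C.3). For the lower bound, the covariance bound in (E.3) shows that $\pi_x$ has entropy at most $\frac d2\log\frac{2\pi e}{a+\gamma}$. Integrating $e^{-V(y)}\ge e^{-\min V-b|y-x_0|^2/2}$ shows that $\min V\ge\frac d2\log\frac{2\pi}b$. Since $\bar\iota(x)$ equals $\mathbb E_xV(X')$ minus the entropy of $\pi_x$, the claim follows. ∎

#### C.3.2. Proof of Lemma C.2

Integrating first in $x$ shows that $\mathbb Ee^{w(X')-w(X)}=1$. By Jensen's inequality,
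$$\mathbb Ew(X)\ge\mathbb E\log\mathbb E_Xe^{w(X')}.\tag{C.4}$$

Let $y_0$ minimize $w$, and put $\beta=b+\gamma$ and $M_x=\mathbb E_x|X'-y_0|^2$. By (E.3), $M_x\ge d/\beta$. For $\epsilon>0$, change variables by the dilation $D(y)=y+\epsilon(y-y_0)$ and apply Jensen's inequality:
$$\log\mathbb E_xe^{w(X')}\ge d\log(1+\epsilon)+\mathbb E_x\big[w(D(X'))-W_x(D(X'))+W_x(X')\big].$$
By (C.2), $w(D(y))\ge w(y)+\epsilon\alpha|y-y_0|^2$. By (E.3), $\mathbb E_x\langle\nabla W_x(X'),X'-y_0\rangle=d$, so
$$\mathbb E_x[W_x(D(X'))-W_x(X')]\le\epsilon d+\tfrac12\epsilon^2\beta M_x .$$
Use $\log(1+\epsilon)\ge\epsilon-\epsilon^2/2$ and $d\le\beta M_x$, and take $\epsilon=\alpha/(2\beta)$. We obtain
$$\log\mathbb E_xe^{w(X')}\ge\mathbb E_xw(X')+\frac{\alpha^2}{4\beta}M_x.\tag{C.5}$$

Since $\nabla\mathsf m\succeq(\gamma/\beta)I$, we have $|\mathsf m(x)-\mathsf m(x')|\ge(\gamma/\beta)|x-x'|$. The law of total variance and (E.3) give
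$$\mathbb EM_X\ge\operatorname{tr}\operatorname{Cov}(X')\ge\frac d\beta+\frac{\gamma^2}{\beta^2}\cdot\frac db\ge cd .$$
Together with (C.4) and (C.5), this yields $\mathbb Ew(X)-\mathbb Ew(X')\ge cds^2(1-s)$.

Define $S_0=\sqrt{2(w-w(y_0))/\alpha'}$. By (C.2), $|\nabla w|^2\le2\alpha'(w-w(y_0))$, so $S_0$ is 1-Lipschitz. We have shown that
$$\mathbb ES_0(X)^2-\mathbb ES_0(X')^2\ge c\kappa\sqrt d .$$
Also $S_0(x)\le|x-y_0|\le|\nabla w(x)|/\alpha$, so $\mathbb ES_0(X)^2\le Cd$ by (C.3). The $L^2$ norms of $S_0(X)$ and $S_0(X')$ therefore differ by at least $c\kappa$. Since $\operatorname{Var}S_0(X)\le1/a$, we conclude that $\Delta\ge c\kappa-a^{-1/2}$. ∎

## D. Uniform Concentration with Explicit Dimension Dependence

Write $z_i=(X_i,Y_i,\eta_i)$, and let $D_j$ be the in-degree of $j$. Under our covariate laws, ties in distance have probability zero.

**Lemma D.1.** Let $F(z)=\sum_{i\to j}f(z_i,z_j)$ with $|f|\le M$. If two tie-free samples $z,z'$ agree outside an index set $A$, then
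$$|F(z)-F(z')|\le2M\sum_{j\in A}(k+D_j+D_j').$$

*Proof.* Edges leaving $A$ contribute at most $2Mk|A|$. For $i\notin A$, let $a_i,a_i'$ count its neighbors in $A$ in the two graphs. Its other neighbors are the first $k-a_i$ and the first $k-a_i'$ entries of the same ordered list. The two sums over edges leaving $i$ therefore differ by at most $2M(a_i+a_i')$. Sum over $i$. ∎

**Lemma D.2.** If $R\ge1$ and $\mathbb P(\max_jD_j>Rk)\le1/n$, then every regular problem has $\mathbb E\mathcal E\le CR\sqrt{\mathcal C/n}$.

*Proof.* We use the extension argument of Combes (2015). On tie-free samples with $\max_jD_j\le Rk$, Lemma D.1 shows that $\hat{\mathcal L}(g)$ is $(24R/n)$-Lipschitz in Hamming distance. Extend it to all samples with the same constant, and truncate to $[-4,4]$. Call the result $F_g$. McDiarmid's inequality gives
$$\mathbb E\max_{g\in\mathcal G_0}|F_g-\mathbb EF_g|\le CR\sqrt{\mathcal C/n}.$$
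Outside an event of probability $2/n$, we have $F_g=\hat{\mathcal L}(g)$ for all $g\in\mathcal G_0$, and all $(\eta_i,X_i)$ lie in $\Omega$. There, replacing any $g$ by its approximant in $\mathcal G_0$ changes $\hat{\mathcal L}$ by at most $4/n$. All these variables are bounded by 4, so the two replacements cost $O(1/n)$ in expectation. ∎

**Lemma D.3.** If $\mu$ has a density, then $\max_jD_j\le5^dk$ almost surely. If $\mu=\sigma_d$ and $n\ge3$, then
$$\mathbb P(D_1>12u)\le17e^{-u/8}\qquad\text{for }u\ge2k .$$
In the second case $\|D_1\|_{L^4}\le Ck$, and Lemma D.2 applies with $R=C\log n$.

*Proof.* The first claim is the cone argument of Stone (1977). Cover $\mathbb R^d$ by $5^d$ cones with apex $X_j$ and angular diameter at most $60^\circ$. In one cone, the farthest in-neighbor of $j$ is closer to each of the others than to $X_j$. So each cone contains at most $k$ in-neighbors.

On the sphere, let $s_i$ be the measure of the cap centered at $X_i$ with $X_1$ on its boundary. By symmetry, $s_2,\dots,s_n$ are i.i.d. uniform on $[0,1]$. When $(n-2)s_i\ge2k$,
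$$\mathbb P(i\to1\mid X_1,X_i)=\mathbb P(\mathrm{Bin}(n-2,s_i)<k)\le e^{-(n-2)s_i/8}.$$
The expected number of in-neighbors with $(n-2)s_i>u$ is thus at most $16e^{-u/8}$. The number of indices with $(n-2)s_i\le u$ is binomial with mean at most $2u$, and exceeds $12u$ with probability at most $2^{-12u}$. ∎

## E. Technical Results

**Log-concave measures.** The following facts are classical (Bakry et al., 2014; Otto and Villani, 2000). Let $Z\sim\nu\propto e^{-W}$ on $\mathbb R^d$, with $\alpha I\preceq\nabla^2W\preceq\beta I$ and mode $z_0$.

The Poincaré inequality and, for 1-Lipschitz $f$, Gaussian concentration state that
$$\operatorname{Var}f(Z)\le\alpha^{-1}\mathbb E|\nabla f(Z)|^2,\qquad\mathbb P(f(Z)\ge\mathbb Ef(Z)+r)\le e^{-\alpha r^2/2}.\tag{E.1}$$

The transport and logarithmic Sobolev inequalities state that
$$\frac\alpha2W_2(\nu',\nu)^2\le\mathrm{KL}(\nu'\|\nu)\le\frac1{2\alpha}\int\Big|\nabla\log\frac{d\nu'}{d\nu}\Big|^2d\nu' .\tag{E.2}$$
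These also hold on the unit sphere of $\mathbb R^d$, provided that the spherical Hessian satisfies $(d-2)I+\nabla^2W\succeq\alpha I$.

Integration by parts and the Cramér–Rao and Poincaré inequalities give
$$\mathbb E[f\nabla W]=\mathbb E\nabla f,\qquad\beta^{-1}I\preceq\operatorname{Cov}(Z)\preceq\alpha^{-1}I,\qquad\mathbb E|Z-z_0|^2\le d/\alpha .\tag{E.3}$$

For the stationary diffusion $dZ_s=dB_s-\frac12\nabla W(Z_s)\,ds$ and a Hilbert-valued Lipschitz map $f$, the spectral theorem gives
$$\mathbb E\|f(Z_t)-f(Z_0)\|^2\le t\,\mathbb E\|\nabla f(Z)\|^2.\tag{E.4}$$

Under Assumption 2.3, (E.3) gives $J=\mathbb E\operatorname{tr}\nabla^2V(X)\in[ad,bd]$. The Gaussian maximum-entropy bound gives $N\le1/a$, and Stam's inequality $NJ\ge d$ gives $N\ge1/b$.

**Spherical harmonics** (Atkinson and Han, 2012). Let $P_\ell$ be the Gegenbauer polynomial for the sphere in $\mathbb R^d$, normalized by $P_\ell(1)=1$. If $(X,X^*)$ is a rotation-invariant pair on the sphere of radius $\sqrt d$, the Funk–Hecke formula gives
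$$\mathbb E\big[\langle h(X),h(X^*)\rangle\ \big|\ \langle X,X^*\rangle=sd\big]=\sum_\ell P_\ell(s)\|h_\ell\|_2^2.\tag{E.5}$$
Finally, with $U$ a coordinate of a uniform unit vector in $\mathbb R^{d-1}$,
$$(\ell+d-2)P_{\ell+1}(s)=(2\ell+d-2)sP_\ell(s)-\ell P_{\ell-1}(s),\qquad P_\ell(s)=\mathbb E\big(s+\mathrm i\sqrt{1-s^2}\,U\big)^\ell .\tag{E.6}$$
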